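# Exact Approximation Thresholds for Every Adoption Rule in Collective Influence Maximization with a Fixed Number of Independent Cascades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Awareness-to-Influence (AtI) model, news of several products spreads through a social network, and an *adoption rule* then decides what each user does with the products she has heard of. Existing guarantees for this model rely on a rule that makes the objective monotone and submodular. We remove both assumptions. For any fixed number $n$ of products and any nonnegative adoption rule, we identify a constant $\alpha$ such that one randomized polynomial-time algorithm, the same for all rules, has ratio $(1-\varepsilon)\alpha$. When awareness follows independent cascades, ratio $\alpha+\varepsilon$ is NP-hard. The theorem covers separate budgets, a shared budget, and the minimum of a fixed number of expected objectives.

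We then evaluate the threshold for two problems left untreated when AtI was introduced. For the proportional rule with separate budgets and $n\ge2$, it is exactly $(2\sqrt{\gamma n}-1-\gamma)/(n-1)$, where $\gamma=1-1/e$. For dividing a total budget so as to maximize the smallest expected influence of a product, it lies between $1/(H_n+2.5)$ and $1/H_n$, where $H_n$ is the harmonic number. In these two cases we also give algorithms that are polynomial in $n$.

## 1 INTRODUCTION

Influence maximization (IM) asks for a few seed users whose word of mouth reaches as much of a network as possible [16]. Tsaras, Trimponias, Ntaflos and Papadias [20] study the version faced by an owner of several competing products. In their AtI model, awareness of each product diffuses separately. Each user then adopts the most similar product that she knows. This *max rule* makes the collective influence monotone and submodular, and their analysis rests on these two properties.

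Small changes to the adoption step destroy them. A user may choose with probability proportional to similarity, a rule that [20] considers and sets aside because it is not monotone. The owner may earn different margins on different products. The owner may also want to divide a total budget fairly among the products, which [20] poses as an open problem. In each case, advertising one product can lower the objective by taking customers from another. A good seeding must then keep some products *away* from some users.

We determine how well such targeting can be done in polynomial time, for every adoption rule. In the worst case, nothing beats the following procedure: solve a linear program, multiply the seeding intensity of each product by one random factor, and sample seeds independently. Our contributions are as follows, with $\gamma=1-1/e$ throughout.

- For a fixed number of products and objectives, we associate a constant $\alpha$ with every adoption rule and give a randomized algorithm with ratio $(1-\varepsilon)\alpha$. It applies to independent cascade (IC) and linear threshold (LT) awareness.
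- We prove that ratio $\alpha+\varepsilon$ is NP-hard under IC, for every rule. The reduction controls the entire distribution of the users' awareness sets, which is why it needs no assumption on the shape of the objective.
- We compute $\alpha$ exactly for the proportional rule with separate budgets. It is about $0.617$ for two products and $0.315$ for sixteen.
- For max-min fairness in expectation under a total budget, we show that $H_n\le1/\alpha\le H_n+2.5$. We also determine $\alpha$ within a factor $\gamma$ for products with unequal margins.

Section 2 reviews earlier work. Section 3 defines the problem and states the main theorem. Sections 4 and 5 prove its two halves. Section 6 evaluates the threshold for specific rules, and Section 7 concludes.

## 2 BACKGROUND AND RELATED WORK

Section 2.1 recalls the awareness phase of AtI, and Section 2.2 discusses the closest results.

### 2.1 Awareness Diffusion Background

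Let $G=(V,E)$ be a directed graph with edge probabilities $p(v,i)$, and let $[n]$ be the set of products. User $i$ has similarity $w_{ij}\in[0,1]$ to product $j$. A *possible world* $X$ specifies a set of $j$-live edges for each product $j$.

Under IC, edge $(v,i)$ is $j$-live with probability $p(v,i)w_{ij}$, independently over edges and products. Under LT, each user keeps at most one incoming $j$-live edge, with the same marginal probabilities [20].

The *reverse reachable set* $R^X_{ij}$ [7] consists of $i$ and all nodes with a $j$-live path to $i$. A *seeding* is a tuple $\mathbb S=(S_1,\dots,S_n)$ of possibly overlapping node sets. It gives user $i$ the *awareness set*
$$A_i^X(\mathbb S)=\{j: S_j\cap R^X_{ij}\neq\emptyset\}.$$

### 2.2 Related Work

Awareness followed by a decision already appears in the OR model of Borodin, Filmus and Oren [8]. For the max rule, [20] proves that one round of best responses obtains about $0.387$ of the optimum, less an instance-dependent term. That objective is monotone submodular under a partition matroid, so the tight ratio $\gamma$ follows from [9, 12]. We claim no novelty for that case.

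Non-monotone functions of the awareness set have been studied for particular objectives. Garimella et al. [14] obtain ratio $\gamma/2-\varepsilon$ for exposing users to both or neither of two campaigns. Becker et al. [4] give algorithms and conditional hardness for more campaigns. Lu et al. [17] give heuristics for fairness among competing products in a different diffusion model. We measure fairness in expectation over a random seeding, as Becker et al. [5] do for fairness among users.

The closest technical work is on concave coverage [2, 3, 11]. There, an element covered $x$ times earns a nondecreasing concave reward. Barman, Fawzi and Fermé [2] show that for sublinear rewards the optimal ratio is a Poisson expression. We borrow the comparison of a linear program with Poisson rounding from this line of work, and our reduction builds on Feige's partition systems [12].

Two things change without monotonicity and concavity. First, plain Poisson rounding is no longer optimal: on the example in Section 6.3 it loses a factor exponential in $n$, whereas the threshold is logarithmic. Second, Jensen's inequality no longer disposes of solutions that spread their seeds unevenly, so the reduction must neutralize them directly.

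One algorithm that is optimal for a whole class of objectives is the theme of Raghavendra's theorem for bounded-arity constraint satisfaction [18], which is proved from Unique Games. Our constraints have unbounded arity and budgets, and our reduction needs only the PCP and parallel repetition theorems. It is also related in spirit to the hardness of agnostically learning a single monomial [13].

## 3 PROBLEM AND MODEL DEFINITION

We consider two budget regimes. With *separate budgets*, a seeding is feasible if $|S_j|\le k_j$ for all $j$, where $k_j\ge1$. With a *shared budget*, it is feasible if $\sum_j|S_j|\le K$, where $K\ge n$. Budgets need not be exhausted.

### 3.1 Adoption Rules

We allow $m\ge1$ objectives, indexed by $h$.

**Definition 1.** *(Adoption rule)* A *type* is a pair $(w,f)$ with rational entries, where $w\in[0,1]^n$, $f:2^{[n]}\to\mathbb R_{\ge0}^m$, and $f(A)=f(A\cap\operatorname{supp}w)$. An *adoption rule* $\mathcal R$ is any set of types that contains, for each $j$, a type whose similarity vector is the unit vector $e_j$.

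The vector $f(A)$ is the expected value obtained from a user whose awareness set is $A$. The types with $w=e_j$ are needed only for hardness.

An instance assigns to each user $i$ a type $(w_i,f_i)\in\mathcal R$, given as a table. A *lottery* is a distribution over feasible seedings. Define
$$\sigma_h(\mathbb S)=\sum_{i\in V}\mathbb E_X\, f_{i,h}(A_i^X(\mathbb S)),\qquad \mathrm{OPT}=\max_{\text{lotteries}}\ \min_h\ \mathbb E\,\sigma_h(\mathbb S).$$
For $m=1$, a single seeding attains OPT. An algorithm has *ratio* $\rho$ if its output is always feasible and $\mathbb E\,\sigma_h\ge\rho\cdot\mathrm{OPT}$ for every $h$.

Table 1 lists four rules, each containing all rational $w$. Here $j(A)$ is the most similar product in $A\cap\operatorname{supp}w$, with ties broken by a fixed order. All values are zero when this intersection is empty.

**Table 1: Examples of adoption rules**

| Rule | $m$ | Value |
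|---|---|---|
| Max | 1 | $f(A)=w_{j(A)}$ |
| Proportional | 1 | $f(A)=\sum_{j\in A}w_j^2\big/\sum_{j\in A}w_j$ |
| Margins $r_1\ge\dots\ge r_n>0$ | 1 | $f(A)=r_{j(A)}$ |
| Fair | $n$ | $f_h(A)=w_h$ if $h=j(A)$, and $0$ otherwise |

Under the fair rule, users behave as under the max rule, and $\sigma_j$ is the weighted influence of product $j$.

### 3.2 Markets and the Threshold

For $z\in\mathbb R^n_{\ge0}$, let $\mathrm{Po}(z)$ be the random set that contains each $j$ independently with probability $1-e^{-z_j}$. We write $s\circ z$ for the coordinatewise product.

**Definition 2.** *(Market)* A market is a finite list of *classes*. Class $t$ has a mass $a_t>0$, a type $(w_t,f_t)\in\mathcal R$, an intensity $z_t\in\mathbb R_{\ge0}^n$, and a distribution $\pi_t$ on subsets of $[n]$ such that
$$\Pr_{A\sim\pi_t}[j\in A]\le z_{tj}\quad\text{for all }j. \tag{1}$$
With separate budgets, the set of *scalings* is $\Theta=[0,1]^n$. With a shared budget, the market also specifies positive shares $\kappa_j$ summing to 1, and $\Theta=\{s\ge0:\sum_j\kappa_js_j\le1\}$.

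A market has a *targeted value* $U$ and a *broadcast value* $B$:
$$U=\min_h\sum_ta_t\,\mathbb E_{A\sim\pi_t}f_{t,h}(A),\qquad B=\max_\mu\ \min_h\sum_ta_t\,\mathbb E_{s\sim\mu}\,\mathbb E f_{t,h}(\mathrm{Po}(s\circ z_t)),$$
where $\mu$ ranges over distributions on $\Theta$. In $U$, each class receives the awareness planned for it. In $B$, the owner controls only one number per product, common to all classes. For a given budget regime, define
$$\alpha(\mathcal R)=\inf\{B/U:\ \text{markets with }U>0\}.$$
This definition involves no graph. We assume that some market has $U>0$, since otherwise OPT is always zero.

**Theorem 1.** *Fix $n$, $m$, an adoption rule $\mathcal R$, a budget regime and $\varepsilon>0$.*

1. *Under IC or LT, Algorithm 1 runs in polynomial time and has ratio $(1-\varepsilon)\alpha(\mathcal R)$.*
2. *Under IC, approximating OPT within $\alpha(\mathcal R)+\varepsilon$ is NP-hard. No randomized polynomial-time algorithm has this ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

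## 4 SCALED ROUNDING ALGORITHM

Section 4.1 turns an instance into a market with $U\ge(1-\delta)\mathrm{OPT}$. Section 4.2 nearly attains the broadcast value of that market. Here $\delta\in(0,1/2)$ is a small parameter and $\eta=\delta/(3m)$.

### 4.1 Sampling and Relaxation

Let $M_h=\max_{i,A}f_{i,h}(A)$. Sample $N$ possible worlds, and let $\hat\sigma$ be the empirical version of $\sigma$. Each world contributes a value in $[0,|V|M_h]$ to objective $h$, and there are at most $2^{n|V|}$ seedings. By Hoeffding's inequality and a union bound, $N=\mathrm{poly}(n,m,|V|,1/\delta)$ ensures that, with probability at least $1-\delta$,
$$|\hat\sigma_h(\mathbb S)-\sigma_h(\mathbb S)|\le\eta M_h\quad\text{for all }\mathbb S\text{ and }h. \tag{2}$$

Let $\mathcal D$ be the following lottery. It picks $h$ uniformly, takes a pair $(i,A)$ attaining $M_h$, and seeds only user $i$, with exactly the products in $A$. To *pad* a lottery is to replace its output by a draw from $\mathcal D$ with probability $\delta$.

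**Lemma 1.** *(Padding) If a lottery has value at least $W-3\eta M_h$ in each objective $h$, the padded lottery has value at least $(1-\delta)W$ in each objective. This holds for both $\sigma$ and $\hat\sigma$.*

*Proof.* The seeded user has awareness set exactly $A$ in every world, and all values are nonnegative. Padding therefore contributes at least $\delta M_h/m=3\eta M_h$ to objective $h$. □

Call a product *small* if the budget that applies to it, $k_j$ or $K$, is at most $k_0=4n/\delta^3$. A *guess* $g$ is a feasible choice of seed sets for the small products. There are polynomially many guesses, and exactly one if no product is small.

Let $t$ range over pairs of a sampled world and a user, with value function $f_t$ and reverse reachable sets $R_{tj}$. For each guess $g$, introduce:

- a weight $\theta_g\ge0$, with $\sum_g\theta_g=1$;
- a fractional seeding $x^g\in[0,1]^{V\times[n]}$ that obeys the budgets and agrees with $g$ on the small products;
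- distributions $\pi^g_t$ that satisfy (1) with $z^g_{tj}=\sum_{v\in R_{tj}}x^g_{vj}$.

We maximize
$$\min_h\ \sum_{g,t}\frac{\theta_g}{N}\,\mathbb E_{A\sim\pi_t^g}f_{t,h}(A). \tag{3}$$
This is a linear program in the variables $\theta_g$, $\theta_gx^g$ and $\theta_g\pi^g_t$. Every lottery yields a solution with the same empirical value, by conditioning on its guess. Hence, if (2) holds, Lemma 1 shows that the optimum of (3) is at least $(1-\delta)\mathrm{OPT}$.

An optimal solution defines a market with classes $(g,t)$ of mass $\theta_g/N$, for $\theta_g>0$. Its targeted value is (3), its total mass is $|V|$, and its intensities are at most $|V|$.

With a shared budget we must also choose shares. If $K\le k_0$, take $\kappa_j=1/n$. Otherwise there is one guess, and we take any shares satisfying
$$\kappa_j\ge\frac{\delta}{n}+\frac{1-\delta}{K}\sum_vx_{vj}.$$
In every case, the coordinates of a scaling are at most $n/\delta$.

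### 4.2 Rounding

Let $s_0=\eta/(n|V|^2)$. The *grid* consists of the scalings whose nonzero coordinates are integer powers of $1-\delta$ and are at least $(1-\delta)s_0$. It has polynomial size. Let $b_h(\mu)$ denote the sum for objective $h$ in the definition of $B$.

**Algorithm 1: Scaled rounding**

1. Sample the worlds, solve (3), and form the market.
2. By linear programming, find a distribution $\mu$ on the grid that maximizes $\min_h\,(b_h(\mu)+\eta M_h)$.
3. Draw $g\sim\theta$ and $s\sim\mu$ independently.
4. Put each node $v$ in each $S_j$ independently, with probability $1-\exp(-(1-\delta)^2s_jx^g_{vj})$.
5. If a budget is exceeded, replace the seeding by the empty one. Pad the result.

**Lemma 2.** *(Thinning) If $0\le c\le1$ and $cz\le z'\le z$, then $\Pr[\mathrm{Po}(z')=A]\ge c^n\Pr[\mathrm{Po}(z)=A]$ for every $A$.*

*Proof.* We have $e^{-z'_j}\ge e^{-z_j}$, and by concavity $1-e^{-z'_j}\ge c(1-e^{-z_j})$. □

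**Lemma 3.** *(Overflow) Fix $g$, $s$ and $t$. Conditioned on any possible awareness set $A$ of $t$ after Line 4, the seeding is feasible with probability at least $1-\delta$.*

*Proof.* Small products receive subsets of their guessed seed sets, so their budgets hold. Consider a budget $k>k_0$, and let $Y$ be the unconditioned number of seeds charged to it. This is a sum of independent indicators. Since $s\in\Theta$, its mean is at most $(1-\delta)k$.

Now condition on $A$. For $j\notin A$, the conditioning only removes seeds. For $j\in A$, expose the nodes of $R_{tj}$ in order up to the first selected one. The remaining choices are unconditioned. So the conditioned count is stochastically at most $Y+n$. Chebyshev's inequality gives
$$\Pr[Y+n>k]\le\frac{k}{(\delta k-n)^2}\le\frac4{\delta^2k}\le\frac\delta n.$$
A union bound over at most $n$ budgets finishes the proof. □

*Proof of Theorem 1(1).* Assume (2), and take a distribution on $\Theta$ that attains $B$. Set all coordinates below $s_0$ to zero. This changes the awareness distribution of each class by at most $ns_0|V|$ in total variation, so it changes objective $h$ by at most $\eta M_h$. Round the other coordinates down to powers of $1-\delta$. By Lemma 2, Line 2 therefore finds $\mu$ with
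$$b_h(\mu)\ge(1-\delta)^nB-\eta M_h\quad\text{for all }h.$$

Given $g$ and $s$, Line 4 gives $t$ the awareness set $\mathrm{Po}((1-\delta)^2s\circ z^g_t)$. By Lemmas 2 and 3, the empirical value before padding is at least $(1-\delta)^{3n+1}B-\eta M_h$.

Passing to the true value costs at most $\eta M_h$. Computing the exponentials to polynomially many bits costs at most another $\eta M_h$. By Lemma 1, every objective is then at least
$$(1-\delta)^{3n+2}B\ge(1-\delta)^{3n+3}\alpha(\mathcal R)\,\mathrm{OPT}.$$
Since (2) holds with probability at least $1-\delta$, it suffices to take $\delta=\varepsilon/(3n+4)$. □

The proof uses the diffusion model only to sample worlds. It remains valid if the live edges of different products are correlated.

## 5 HARDNESS OF TARGETING

We plant an arbitrary market in a network. If a given formula is satisfiable, the owner can realize the planned distributions $\pi_t$. Otherwise, every seeding behaves like a broadcast.

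### 5.1 Mixing Projection Games

A *projection game* has a distribution on pairs $(v,u)$, in which $v$ is uniform on a set $L$, and maps $\psi_{vu}$ from left labels to right labels. Its *value* is the maximum of $\Pr[\psi_{vu}(a(v))=b(u)]$ over labelings $a,b$. We call the game *$\lambda$-mixing* if every function $g:L\to\mathbb R$ satisfies
$$\operatorname{Var}_u\big(\mathbb E[g(v)\mid u]\big)\le\lambda\operatorname{Var}_v\big(g(v)\big).$$
The next lemma uses the standard device of adding trivial constraints to obtain expansion, as in [10].

**Lemma 4.** *For all rational $\lambda,\zeta\in(0,1)$, it is NP-hard to distinguish value 1 from value at most $\zeta$ in $\lambda$-mixing projection games with label sets of constant size. The probabilities of $u$, and of $v$ given $u$, can be taken to have a polynomially bounded common denominator.*

*Proof.* Consider 3CNF formulas with three distinct variables per clause and five occurrences per variable. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which at most a $1-\varepsilon_0$ fraction of the clauses can be satisfied [12].

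Let $v$ be a uniform clause, labeled by one of its satisfying assignments. With probability $\lambda$, let $u$ be a uniform variable of $v$, with the natural projection. Otherwise let $u$ be a special vertex $\bot$, with a constant projection. The value is 1 in the first case and at most $1-\lambda\varepsilon_0/3$ in the second. Given $\bot$, the clause is uniform, so the game is $\lambda$-mixing.

By the parallel repetition theorem [19], a constant number of repetitions reduces the second value to at most $\zeta$. The conditional expectation operator fixes constants and has norm at most $\sqrt\lambda$ on their orthogonal complement. Its tensor powers have the same property, so repetition preserves mixing. The claim on denominators follows from the regularity of the formula. □

### 5.2 Planting a Market

Call a market *clean* if its data are rational and $z_{tj}=0$ whenever $w_{tj}=0$. All distances below are in total variation.

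**Theorem 2.** *Fix a clean market and $\delta>0$. There is a polynomial-time reduction from SAT to IC instances with the following properties. For some $N$, the instance has $a_tN$ target users of each class $t$, and at most $\delta N$ other nodes, whose types come from a fixed finite set.*

1. *If the formula is satisfiable, there is a feasible seeding under which, for every $t$, the awareness set of a uniformly random class-$t$ target is within distance $\delta$ of $\pi_t$.*
2. *Otherwise, for every feasible seeding there is one distribution $\mu$ on $\Theta$ such that, for every $t$, this awareness set is within distance $\delta$ of $\mathrm{Po}(s\circ z_t)$ with $s\sim\mu$.*

*Proof.* Start from a game given by Lemma 4. We choose constants in the order $D$, $M$, and then $\lambda,\zeta$. The integer $D$ is large and makes every $Dz_{tj}$ an integer. Let $Z=\max_{t,j}z_{tj}$ and $d=nZD$, and let $s^*$ bound the coordinates of $\Theta$.

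*Patterns.* Class $t$ has $Dz_{tj}$ *slots* for product $j$, hence at most $d$ slots in total. We define a random set of marked slots, called a *pattern*, in which each slot is marked with probability exactly $1/D$. Draw $A\sim\pi_t$, and write $y_j=\Pr[j\in A]$. For each product $j$ that has slots, proceed as follows.

- Suppose $y_j\ge1/D$. If $j\notin A$, mark nothing. If $j\in A$, mark either one uniformly random slot of $j$ or all its slots. These options give marginals $y_j/(Dz_{tj})\le1/D$ and $y_j\ge1/D$, so a rational mixture gives exactly $1/D$.
- Suppose $y_j<1/D$. If $j\in A$, mark all slots of $j$. If $j\notin A$, mark all of them with probability $(1/D-y_j)/(1-y_j)$.

The set of products with a marked slot equals $A$ with probability at least $1-n/D$.

*Sources.* For each product $j$ and each $v\in L$, create $c_j$ *blocks*. Each block contains one *source* node of product $j$ for each left label. With separate budgets, set $c_j=1$ and $k_j=|L|$. With a shared budget, take positive integers $c_j$ proportional to $\kappa_j$, and set $K=|L|\sum_jc_j$. Thus the budget pays for one source per block.

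*Targets.* A random class-$t$ target is generated as follows.

1. Draw $u$.
2. Independently for each slot, draw $v$ given $u$, and then a uniform block among those of $v$ and the slot's product.
3. Independently for each right label $b$, draw a pattern $\xi^b$.
4. For each slot, *attach* the target to source $a$ of the slot's block whenever the slot is marked in $\xi^{\psi_{vu}(a)}$.

This experiment has polynomially many outcomes, whose probabilities have a polynomially bounded common denominator. We create $a_tN$ targets with exactly these frequencies. By replication, $N$ can exceed any prescribed polynomial.

The *ideal set* of a target consists of the products $j$ for which it is attached to a source of product $j$ that lies in $S_j$. We first analyze ideal sets, and add the edges at the end.

*Completeness.* Given labelings $a,b$ of value 1, seed source $a(v)$ in every block of $v$, using the block's product. The ideal set of a target is then the set of products with a marked slot in $\xi^{b(u)}$. It is within distance $n/D$ of $\pi_t$.

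*Soundness.* Fix a feasible seeding. The *list* of a block consists of the labels whose sources are seeded with the block's product. By feasibility, the vector of average list sizes of the $n$ products lies in $\Theta$. We modify the experiment three times.

First, empty every list longer than $M$. The block of a slot is uniform among the blocks of its product. By Markov's inequality, the ideal set changes with probability at most $ds^*/M$. After this step, let $g_j(v)\in[0,M]$ be the average list size over the blocks of $j$ and $v$. Put $\bar s_j=\mathbb E\,g_j(v)$. Since $\Theta$ is closed downward, $\bar s\in\Theta$.

Second, consider the *projected list* of a slot, which is the image of its block's list under $\psi_{vu}$. Suppose that two given slots have intersecting projected lists with probability $q$. Label each $v$ with a random label from the list of a random block of $v$ and the first slot's product. Label each $u$ with a random element of a projected list drawn as for the second slot. Use arbitrary labels when lists are empty. This random labeling wins with probability at least $q/M^2$, so $q\le M^2\zeta$. Hence all projected lists are pairwise disjoint, except with probability at most $d^2M^2\zeta$.

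Say that a slot *fires* if it is marked in $\xi^b$ for some $b$ in its projected list. The ideal set consists of the products with a firing slot. When the projected lists are disjoint, the slots read different patterns. They then fire independently, and a slot whose projected list has size $\ell$ fires with probability $1-(1-1/D)^\ell$. At a cost of $d^2M^2\zeta$ in distance, assume that the slots always fire independently with these probabilities, given $u$ and the blocks.

Given $u$ alone, the slots are now independent. Each slot of product $j$ fires with a probability $\rho_j(u)$ that **does not depend on the class**, and
$$D\rho_j(u)\le\mathbb E[g_j(v)\mid u].$$

Third, define $s_j(u)=\min\{D\rho_j(u),\bar s_j\}$. Then $s(u)\in\Theta$, and we let $\mu$ be its distribution. Mixing gives
$$\mathbb E_u[D\rho_j(u)-s_j(u)]\le\mathbb E_u\big|\mathbb E[g_j(v)\mid u]-\bar s_j\big|\le M\sqrt\lambda.$$
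Given $u$, product $j$ is absent with probability $(1-\rho_j)^{Dz_{tj}}$, independently of the other products. We use $|x^k-y^k|\le k|x-y|$ on $[0,1]$ and $|e^{-x}-1+x|\le x^2$ for $x\ge0$. They give
$$\big|(1-\rho_j)^{Dz_{tj}}-e^{-s_jz_{tj}}\big|\le Z(D\rho_j-s_j)+Z(s^*)^2/D.$$

Altogether, the ideal set is within distance
$$\frac{nZ(s^*)^2}{D}+\frac{ds^*}{M}+nZM\sqrt\lambda+d^2M^2\zeta$$
of $\mathrm{Po}(s\circ z_t)$ with $s\sim\mu$. Choosing the constants in the stated order makes both this quantity and $n/D$ at most $\delta/2$.

*Edges.* Give each source of product $j$ its own $\Gamma^2$ *relay* nodes. The source and its relays have a fixed type with $w=e_j$. The source points to each relay with edge probability 1. Each relay points to every target attached to its source, with edge probability $1/\Gamma$. There are no other edges.

Let $\bar K$ be the total budget, and let $w_{\min}$ be the least positive similarity in the market. A product in the ideal set of a target has positive similarity to it, because the market is clean. It therefore fails to reach the target with probability at most $e^{-\Gamma w_{\min}}$. A product outside the ideal set can reach an unseeded target only through a relay that is itself seeded with that product. This has total probability at most $\bar K/\Gamma$. At most $\bar K$ targets are seeded.

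Take $\Gamma$, and then $N$, polynomially large. These errors then total at most $\delta/2$ in every class, and the sources and relays number at most $\delta N$. □

*Proof of Theorem 1(2).* Choose a market with $B/U<\alpha(\mathcal R)+\varepsilon/2$. Restricting $z_t$ and the sets drawn from $\pi_t$ to $\operatorname{supp}w_t$ changes neither value. Both values are continuous in the masses, intensities, distributions and positive shares. We may therefore assume that the market is clean.

Apply Theorem 2. Only finitely many types occur, so the value of a user is bounded by a constant. In the satisfiable case, $\mathrm{OPT}\ge N(U-O(\delta))$. In the other case, any lottery induces a mixture of the distributions $\mu$, so $\mathrm{OPT}\le N(B+O(\delta))$. A small enough $\delta$ gives the claimed gap.

The expected objectives of a randomized algorithm can be estimated within $\delta N$ by repeatedly running it and simulating the diffusion. An algorithm with ratio $\alpha(\mathcal R)+\varepsilon$ would thus decide SAT with bounded error. □

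## 6 EVALUATION OF THE THRESHOLD

Section 6.1 checks two simple cases. Sections 6.2 and 6.3 treat the last three rules of Table 1, and Section 6.4 lets the number of products grow.

### 6.1 Submodular and Complementary Rules

Suppose that $m=1$ and every $f$ is monotone submodular with $f(\emptyset)=0$. This includes users who adopt their several favorite products. Following [9], the function $F(\tau)=\mathbb Ef(\mathrm{Po}(\tau z))$ satisfies $F'\ge\mathbb E_\pi f-F$, by (1), submodularity and monotonicity. So the all-ones scaling gives $B\ge\gamma U$. A single class with $f(\{j\})>0$ and $z=e_j$ shows that this is tight, with $\kappa_j\to1$ for a shared budget. We recover the known value $\alpha=\gamma$.

At the other extreme, suppose that some type earns 1 if $\{1,2\}\subseteq A$ and 0 otherwise. Taking $z_1=z_2=x\to0$ gives $U=x$ and $B=O(x^2)$. Hence $\alpha=0$, and no constant ratio is possible under IC.

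### 6.2 The Proportional Rule

Define
$$\alpha_n=\min_{0\le\beta\le1}\left[\beta+\frac{\gamma(1-\beta)}{1+(n-1)\beta}\right]. \tag{4}$$
This sequence is nonincreasing, and $\alpha_1=\gamma$. For $n\ge2$, the minimum occurs at $1+(n-1)\beta=\sqrt{\gamma n}$, which gives
$$\alpha_n=\frac{2\sqrt{\gamma n}-1-\gamma}{n-1}.$$

**Table 2: Thresholds of the proportional rule (rounded)**

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 16 |
|---|---|---|---|---|---|---|---|---|
| $\alpha_n$ | .6321 | .6166 | .5610 | .5160 | .4809 | .4526 | .4292 | .3152 |

**Lemma 5.** *Let $f$ be the proportional value function for similarities $w$. If $0\le y\le z$ and $\sum_jy_j\le1$, then $\mathbb Ef(\mathrm{Po}(z))\ge\alpha_n\sum_jy_jw_j$.*

*Proof.* Discard products of similarity zero. We may assume that $y$ maximizes the right side by filling the coordinates greedily in decreasing order of $w$. Then $w_j\ge w_i$ whenever $y_j>0$ and $z_i>y_i$.

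Write $\mathrm{Po}(z)$ as the union of independent sets $\mathrm{Po}(y)$ and $T=\mathrm{Po}(z-y)$. We prove the inequality conditioned on each possible $T$. Let $W=\sum_{i\in T}w_i$ and $b=f(T)$. The Cauchy–Schwarz inequality gives $W\le|T|b$.

Let $J=\{j\notin T:y_j>0\}$ and $Y=\mathrm{Po}(y)\setminus T\subseteq J$. Every $j\in J$ has $w_j\ge b$. For nonempty $Y$,
$$f(Y\cup T)-b=\frac{\sum_{j\in Y}w_j(w_j-b)}{W+\sum_{j\in Y}w_j}\ \ge\ \sum_{j\in Y}\frac{w_j(w_j-b)}{|Y|w_j+W}.$$
This is Chebyshev's sum inequality for $p_j=w_j+W/|Y|$ and $w_j(w_j-b)/p_j$, both of which increase with $w_j$.

Put $\varphi(x)=\int_0^1e^{-x\tau}d\tau$, so that $1-e^{-x}=x\varphi(x)$. Taking expectations and using $\sum_jy_j\le1$ gives
$$\mathbb Ef(Y\cup T)\ge\sum_{j\in T}y_jb+\sum_{j\in J}y_jw_jG_j,$$
where, with $\beta=b/w_j$ and $\omega=W/w_j\le|T|\beta$,
$$G_j=\beta+\frac{(1-\beta)Q_j}{1+\omega},\qquad Q_j=\varphi(y_j)\,\mathbb E\,\frac{1+\omega}{1+\omega+|Y\setminus\{j\}|}.$$

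Suppose that $j\in T$ and $y_j>0$. Then $j$ has the largest similarity in $T$. Let $\beta'=f(T\setminus\{j\})/w_j$ and $\omega'=(W-w_j)/w_j\le(n-1)\beta'$. By (4),
$$b/w_j=\beta'+(1-\beta')/(1+\omega')\ge\alpha_n.$$

It remains to show that $G_j\ge\alpha_n$ for $j\in J$. By (4), this holds whenever $Q_j\ge\gamma$. The variable $|Y\setminus\{j\}|$ is stochastically dominated by a Poisson variable $P$ of mean $\nu=1-y_j$. We distinguish three cases.

(i) If $J=\{j\}$, then $Q_j=\varphi(y_j)\ge\gamma$.

(ii) Suppose that $\omega\ge0.4$. The function $\varphi$ is log-convex, and $-\varphi'(1)/\varphi(1)=(e-2)/(e-1)>1/2.4$. Hence $\varphi(y_j)\ge\gamma e^{\nu/2.4}$. By Jensen's inequality,
$$\mathbb E\,\frac{1+\omega}{1+\omega+P}=\int_0^1(1+\omega)\tau^\omega e^{-\nu(1-\tau)}d\tau\ge e^{-\nu/(2+\omega)}.$$
Therefore $Q_j\ge\gamma$.

(iii) Otherwise $\omega<0.4$ and $|T|\le n-2$. Since $\mathbb E[1/(1+P)]=\varphi(\nu)$, log-convexity gives
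$$Q_j\ge\varphi(y_j)\varphi(1-y_j)\ge\varphi(1/2)^2>0.979\gamma.$$
It follows that $G_j\ge0.979\,\alpha_{n-1}$, and also that $G_j\ge0.979\gamma/1.4>0.44$. By Table 2, the first bound exceeds $\alpha_n$ for $2\le n\le6$, and the second does so for $n\ge7$. □

**Theorem 3.** *For the proportional rule with $n\ge2$ products and separate budgets, $\alpha(\mathcal R)=\alpha_n$.*

*Proof.* For a class of any market, let $y_j=\Pr_{A\sim\pi}[j(A)=j]$. Then $y\le z$, $\sum_jy_j\le1$, and $\mathbb E_\pi f\le\sum_jy_jw_j$. Lemma 5 with the all-ones scaling gives $B\ge\alpha_nU$.

Conversely, fix a rational $\beta\in(0,1)$ and take $n$ classes of mass $1/n$. Class $t$ has similarity 1 and intensity 1 for product $t$. It has similarity $\beta$ and a large intensity $Z$ for every other product. Let $\pi_t$ be the point mass on $\{t\}$, so that $U=1$. For every $A$,
$$f_t(A)\le\beta+\mathbf 1[t\in A]\,\frac{1-\beta}{1+\beta|A\setminus\{t\}|}.$$

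Given $s\in[0,1]^n$, let $T=\{j:s_j\ge Z^{-1/2}\}$. A class $t\notin T$ knows its own product with probability at most $Z^{-1/2}$. A class $t\in T$ knows it with probability at most $\gamma$, and knows all other members of $T$ except with probability at most $ne^{-\sqrt Z}$. As $Z\to\infty$, the value of $s$ is therefore at most
$$\beta+\frac{|T|}{n}\cdot\frac{\gamma(1-\beta)}{1+(|T|-1)\beta}+o(1),$$
uniformly in $s$. This is largest at $|T|=n$. Minimizing over $\beta$ gives (4). □

### 6.3 Fair Budgets and Unequal Margins

Both upper bounds below use the *nested market*. Class $t\in[n]$ has similarity 0 for the products before $t$. For products $t,\dots,n$, it has intensity 1 and strictly increasing similarities in $[1-\varepsilon,1]$. Its planned awareness set is $\{t\}$.

Given $\mu$, let $p_j$ be the probability that $j$ is the largest element of $\mathrm{Po}(s)$ with $s\sim\mu$. Then $\sum_jp_j\le1$. Every class $t\le j$ adopts $j$ with probability $p_j$, and no other class adopts it. The all-ones scaling has $p_1\le e^{-(n-1)}$, so unscaled rounding is exponentially unfair on this market.

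**Theorem 4.** *For the fair rule with a shared budget, $H_n\le1/\alpha(\mathcal R)\le H_n+2.5$.*

*Proof.* In the nested market with unit masses, $U\ge1-\varepsilon$ and $B\le\max_p\min_j jp_j\le1/H_n$. This proves the first inequality.

Now take any market. Let $b_j(s)$ be the value of product $j$ under scaling $s$. By the minimax theorem, it suffices to find, for every probability vector $\lambda$, a scaling with $\sum_j\lambda_jb_j(s)>U/(H_n+2.5)$.

Relabel the products so that $\lambda_1\ge\dots\ge\lambda_n$. Let $s^\ell$ divide the budget equally among the first $\ell$ products. That is, $s^\ell_j=1/(\ell\kappa_j)$ for $j\le\ell$, and $s^\ell_j=0$ otherwise.

Put $y_{tj}=\Pr_{A\sim\pi_t}[j(A)=j]$. Then
$$y_{tj}\le z_{tj},\qquad\sum_jy_{tj}\le1,\qquad\sum_ta_ty_{tj}w_{tj}\ge U\quad\text{for all }j. \tag{5}$$
For any set $J$ of products, class $t$ knows a member of $J$ with probability at least
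$$1-\exp\Big(-\sum_{j\in J}s_jz_{tj}\Big)\ge\sum_{j\in J}y_{tj}(1-e^{-s_j}), \tag{6}$$
where the inequality uses concavity. Apply this to $J=\{j:w_{tj}>x\}$, integrate over $x\ge0$, and sum over the classes. Only the first $\ell$ products earn anything under $s^\ell$, so
$$\sum_{j\le\ell}b_j(s^\ell)\ge U\ell(1-\Delta_\ell),\qquad\text{where }\Delta_\ell=\frac1\ell\sum_{j\le\ell}e^{-1/(\ell\kappa_j)}.$$

The inequality $e^{-1/x}\le x/e$ gives $\Delta_\ell\le1/e$. The function $x\mapsto x^{-2}e^{-1/(x\kappa)}$ is unimodal on $(0,\infty)$, with integral $\kappa$ and maximum $4\kappa^2/e^2$. Its sum over the positive integers is at most its integral plus its maximum. Consequently
$$\sum_\ell\frac{\Delta_\ell}\ell\le\sum_j\Big(\kappa_j+\frac{4\kappa_j^2}{e^2}\Big)\le1+\frac4{e^2}.$$

Let $\nu=\max_\ell\sum_j\lambda_jb_j(s^\ell)$. Then $\nu\ge\lambda_\ell U\ell(1-\Delta_\ell)$ for every $\ell$. Summing the resulting bounds on $\lambda_\ell$ gives
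$$\frac U\nu\le\sum_\ell\frac1{\ell(1-\Delta_\ell)}\le H_n+\frac1\gamma\sum_\ell\frac{\Delta_\ell}\ell<H_n+2.5.\qquad\square$$

For margins, set $r_{n+1}=0$ and $\Lambda=\sum_j(1-r_{j+1}/r_j)\le1+\ln(r_1/r_n)$. The lower bound below adapts the revenue-ordered argument from assortment optimization [1, 6].

**Proposition 1.** *For the margin rule, in either budget regime, $\gamma/\Lambda\le\alpha(\mathcal R)\le1/\Lambda$.*

*Proof.* Use the indicator vector of $[\ell]$ as the scaling, with probability $(1-r_{\ell+1}/r_\ell)/\Lambda$. Since $1-e^{-x}\ge\gamma\min\{1,x\}$, a class then earns at least $\gamma r_\ell\Pr_\pi[A\cap[\ell]\cap\operatorname{supp}w\ne\emptyset]$. Averaging over $\ell$ gives $\gamma/\Lambda$ times the expected largest margin in $A\cap\operatorname{supp}w$. Hence $B\ge\gamma U/\Lambda$.

Conversely, give the nested market the masses $a_1=1/r_1$ and $a_t=1/r_t-1/r_{t-1}$, omitting classes of mass zero. Then $U=\Lambda$, while every $\mu$ earns $\sum_jr_jp_j\sum_{t\le j}a_t=\sum_jp_j\le1$. □

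### 6.4 Many Products

Algorithm 1 is polynomial only for fixed $n$, $m$ and $\varepsilon$. For our two main applications, neither the guesses nor the tables of size $2^n$ are needed.

**Corollary 1.** *Let types be given by their similarity vectors, with $n$ part of the input. Under IC or LT, the following ratios are achievable in time polynomial in the input size and $1/\varepsilon$:*

1. *$(1-\varepsilon)\alpha_n$ for the proportional rule with separate budgets;*
2. *$(1-\varepsilon)/(H_n+2.5)$ for the fair rule with a shared budget.*

*Proof.* We may assume that all budgets are at most $n|V|$. Sample and pad as in Section 4, which costs a factor $(1-\delta)^3$. Replace (3) by a program with one fractional seeding $x$ and variables $0\le y_{tj}\le z_{tj}=\sum_{v\in R_{tj}}x_{vj}$, subject to $\sum_jy_{tj}\le1$. Maximize the sum over $j$ of $\frac1N\sum_ty_{tj}w_{tj}$ in the first case, and the minimum over $j$ in the second. Both programs are relaxations of the sampled problem.

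In the first case, product $j$ makes $k_j$ independent draws, each selecting $v$ with probability $x_{vj}/k_j$. Then $t$ knows each $j$ independently, with probability $1-(1-z_{tj}/k_j)^{k_j}\ge1-e^{-z_{tj}}$. Its awareness set is thus $\mathrm{Po}(z')$ for some $z'\ge z_t$. Lemma 5 applies, by a limit if some $z'_j$ is infinite.

In the second case, we may assume that the program has value $U>0$. The shares $\kappa_j=\sum_vx_{vj}/K$ are then positive and sum to at most 1, which suffices for the proof of Theorem 4. Implement $s^\ell$ by $K$ independent draws, each selecting the pair $(v,j)$ with probability $s^\ell_jx_{vj}/K$. The probability that $t$ knows a member of $J$ becomes
$$1-\Big(1-\frac1K\sum_{j\in J}s_j^\ell z_{tj}\Big)^K.$$
So (5) and (6) still hold. Differences of this formula give the expected value of each product exactly.

For any $\lambda$, we can therefore compute a lottery whose value vector $b$ satisfies $\lambda\cdot b>U/(H_n+2.5)$. This is a separation oracle for the infeasible system that requires $\lambda\cdot b\le U/(H_n+2.5)$ for all such lotteries. The ellipsoid method [15] finds polynomially many lotteries whose constraints are already infeasible. By linear programming duality, we can compute a mixture of them that gives every product at least $U/(H_n+2.5)$. □

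## 7 CONCLUSION

For a fixed number of products and objectives under independent cascades, the approximability of collective influence maximization equals the worst ratio between broadcasting and targeting in a market. This holds for every nonnegative adoption rule. It yields the exact threshold of the proportional rule with separate budgets. It also determines, within an additive constant, the factor that must be lost when a total budget is divided fairly in expectation.

Several questions remain. Our hardness result does not cover LT, where better ratios may be possible. The general algorithm establishes the threshold, but its exponent is too large for practical use. Finally, we allow the cascades to be correlated but do not allow one to block another, and a classification of such interacting diffusions is open.
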